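# Learning Differential Information under Misspecification: Convex Losses Amplify Errors, Iterated Clipping Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) recovers its target when the policy class can express the ratio between the chosen and rejected distributions. We ask what happens when the class can only approximate this ratio. For responses of length $H$, we study the factor by which training amplifies the best squared Hellinger error available in the class. First, every pipeline built from losses that are convex in the log-probabilities has worst-case factor $\Omega(H)$, even after exponentially many adaptive rounds. This covers supervised fine-tuning, DPO, IPO, SimPO and self-play. Second, $O(\log H)$ rounds of maximizing a *clipped* log-ratio achieve a constant factor, for every finite policy class and every data distribution. To our knowledge, this is the first general reduction of agnostic Hellinger estimation to a logarithmic number of ordinary loss minimizations. Earlier general methods need a min-max problem or a tournament over the class. Third, $T$ clipped rounds achieve factor $O(TH^{1/T})$, which is optimal up to $\mathrm{poly}(T)$ among methods that maximize monotone scores of the training likelihoods. Finally, there are instances in which every accurate policy must displace the likelihood of the chosen responses.

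## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) trains a language model through the log-ratio between the policy and a reference. Won et al. (2025) explain this reward as follows. Chosen and rejected responses come from two distributions, and their ratio is the *Differential Information* that training should transfer to the policy. With unlimited data and an unrestricted policy, DPO transfers it exactly. They also observe that preventing *log-likelihood displacement* (LLD), the fall in the likelihood of chosen responses, can harm open-ended generation.

Exact recovery does little to tell objectives apart, since many losses share the same unrestricted optimum. They differ when the model cannot represent that optimum. If the best available policy has error $\varepsilon$, we want training to return a policy with error $O(\varepsilon)$, however long the responses are.

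This is already difficult for supervised fine-tuning (SFT). Rohatgi et al. (2025) show that next-token objectives multiply the best Hellinger error by a factor $\Omega(H)$, where $H$ is the response length. They obtain a constant factor from the $\rho$-estimator (Baraud et al., 2017; Baraud and Birgé, 2018), which requires a min-max optimization over pairs of policies. Their polynomial-time improvement, for binary autoregressive linear models, has factor $\lceil H/K\rceil$ for any constant $K$. We show that a short sequence of ordinary fine-tuning problems removes the dependence on $H$ for every class.

In Section 3, we prove that the usual preference losses cannot do this. Any pipeline whose losses are convex in the log-probabilities has factor $\Omega(H)$ (Theorem 3.2). The pipeline may change its reference policy, filter its data, generate new rejected responses, and run for exponentially many rounds.

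In Section 4, we prove our main result. We clip the log-ratio of each example to a window, and adjust the windows between rounds. After logarithmically many rounds, the factor is an absolute constant (Theorem 4.2). We also determine what fewer rounds achieve: the factor after $T$ rounds is $H^{1/T}$, up to $\mathrm{poly}(T)$ (Theorems 4.4 and 4.5).

In Section 5, we return to LLD. Forbidding it can force a policy to generate invalid responses with constant probability, although the class contains a nearly perfect policy. For an accurate policy, large displacement is confined to a small fraction of the data (Theorem 5.1).

| Optimization over the policy class | Amplification factor |
|---|---|
| Up to $e^{H/30}/2$ convex rounds | $\Omega(H)$ |
| $T$ monotone rounds | $\Omega(H^{1/T}/T^3)$ |
| $T$ clipped rounds | $O(TH^{1/T})$ |
| $2\lceil\log_2H\rceil$ clipped rounds with adaptive windows | $O(1)$ |

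*Table 1: Results when the log-ratio between the chosen and rejected distributions is at most $H$ in absolute value on the data. Clipped rounds are monotone rounds.*

## 2 Preliminaries

Prompts $x$ are drawn from a distribution $\nu$, and responses lie in a finite set $\mathcal Y$. Chosen responses follow $\pi_w(\cdot\mid x)$ and rejected responses follow $\pi_\ell(\cdot\mid x)$. Both $\pi_\ell$ and the reference $\pi_{\rm ref}$ have full support. We observe $n$ independent prompts with their chosen responses, $(x_i,y_i)$. The policy class $\Pi$ is finite and otherwise arbitrary. Logarithms are natural unless marked, and $\operatorname{clip}(t)=\max(-1,\min(1,t))$.

**Log-ratio margin.** The DPO reward of a policy is $r_\pi=\beta\log(\pi/\pi_{\rm ref})$, with $\beta>0$. Its margin against the rejected distribution is
$$M_\pi(x,y)=r_\pi(x,y)-\log\mathbb E_{y'\sim\pi_\ell(\cdot\mid x)}\,e^{r_\pi(x,y')}.$$
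Replacing the expectation by one rejected response gives the usual DPO margin. The ideal margin is $M^*=\log(\pi_w/\pi_\ell)$. For every $\pi$, the product $\bar\pi=\pi_\ell e^{M_\pi}$ is a conditional distribution. It is the result of updating $\pi_\ell$ by the evidence that $\pi$ has learned.

**Differential Information error.** Let $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$ be the squared Hellinger distance.

**Definition 2.1** (Differential Information Error). The error of a policy and the best error in the class are
$$\mathcal E(\pi)=\mathbb E_{x\sim\nu}\,h^2\big(\pi_w(\cdot\mid x),\bar\pi(\cdot\mid x)\big),\qquad \mathrm{OPT}=\min_{\pi\in\Pi}\mathcal E(\pi).$$

The error vanishes exactly when $\pi_w/\pi_\ell\propto(\pi/\pi_{\rm ref})^\beta$ for almost every prompt. This is the power law by which Won et al. (2025) characterize the DPO optimum.

**The on-policy case.** We call $\beta=1$ and $\pi_\ell=\pi_{\rm ref}$ the *on-policy case*. Here $M_\pi=\log(\pi/\pi_{\rm ref})$, $\bar\pi=\pi$, and the DPO target is $\pi_w$. The error then controls generation directly. For any event $E$, such as an incorrect answer, data processing gives $(\sqrt{\pi(E)}-\sqrt{\pi_w(E)})^2\le2\mathcal E(\pi)$. Hence $\pi(E)\le2\pi_w(E)+4\mathcal E(\pi)$. Our upper bounds hold for all $\beta$, $\pi_\ell$ and $\pi_{\rm ref}$. Our lower bounds already hold in the on-policy case.

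**Amplification.** Fix $\delta\in(0,1/2)$ and put
$$\varepsilon=\mathrm{OPT}+\frac{\log(6|\Pi|/\delta)}{n}.$$
A learner has *amplification factor* $A$ if, on every instance, its output satisfies $\mathcal E(\hat\pi)\le A\varepsilon$ with probability at least $1-\delta$.

**Rounds.** The learner reaches $\Pi$ only by optimizing over it. In each *round*, it specifies an objective and receives an optimizer in $\Pi$. It may be randomized and adaptive, and it outputs one of the policies it has received. Ties are broken by a fixed order on $\Pi$, which is part of the instance. Our upper bounds hold for every way of breaking ties.

**Range of the Differential Information.** A number $R\ge2$ is a *valid range* if, with probability at least $1-\delta/2$, we have $|M^*(x_i,y_i)|\le R$ for all $i$. This condition concerns only the data. Policies in $\Pi$ may have unbounded margins and may assign probability zero to chosen responses.

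## 3 Limits of convex preference losses

### 3.1 Convex rounds

The DPO loss of a pair is $-\log\sigma(r_\pi(x,y_w)-r_\pi(x,y_\ell))$, where $\sigma$ is the logistic function. This is a convex function of the two log-probabilities, whatever the architecture. Our first lower bound uses only this property, and needs only one prompt.

**Definition 3.1** (Convex Round). The learner specifies a set $A\subset\mathcal Y$ with $|A|<|\mathcal Y|/2$ and a convex function $L:\mathbb R^A\to\mathbb R$. It receives a complete description of a policy in $\Pi$ that minimizes $L\big((\log\pi(y))_{y\in A}\big)$.

The set $A$ need not come from the dataset. The definition covers SFT and DPO with any $\beta$ and any reference. It also covers IPO (Azar et al., 2024), SLiC (Zhao et al., 2023), SimPO (Meng et al., 2024), DPO-Positive (Pal et al., 2024) and each iteration of self-play fine-tuning (Chen et al., 2024b). Nonnegative combinations of these losses, with arbitrary example weights, are covered too.

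### 3.2 Error amplification

**Theorem 3.2** (Convex Losses Amplify Misspecification). *Let $H\ge16$ and $n\ge1$. For every learner using at most $e^{H/30}/2$ convex rounds, there is an on-policy instance with one prompt and $\mathcal Y=\{0,1\}^H$ such that*
$$\mathrm{OPT}\le\frac2H,\qquad \log|\Pi|\le2H^2\log H,\qquad \Pr\Big[\mathcal E(\hat\pi)\ge\frac16\Big]\ge\frac12 .$$
*In this instance $R=H$ is a valid range, and $|M_\pi|\le H$ everywhere for every $\pi\in\Pi$.*

(Proof in Appendix C.1.) For $n$ of order $H^3\log H+H\log(1/\delta)$, we have $\varepsilon\le3/H$. The amplification factor is therefore at least $H/18$.

The reason is geometric. An accurate policy abandons a $1/H$ fraction of the chosen responses and fits the rest. Averaging the log-probabilities of $H$ such policies spreads the deficit over a constant fraction of the responses, and the result is inaccurate. A convex loss cannot prefer all $H$ policies to their average.

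## 4 Optimality of the clipped log-ratio

### 4.1 Iterated clipping

We give each example a window with center $u_i$ and radius $m_i$. A policy is rewarded for its margin only within that window.

**Definition 4.1** (Iterated Clipping). Start with $u_i^1=0$. In round $t=1,\dots,T$, compute
$$\pi_t\in\arg\max_{\pi\in\Pi}\ \sum_{i=1}^n\operatorname{clip}\!\Big(\frac{M_\pi(x_i,y_i)-u_i^t}{m_i^t}\Big).\tag{1}$$
Let $s_i^t\in[-1,1]$ be the $i$-th summand at $\pi_t$, and set $u_i^{t+1}=u_i^t+m_i^ts_i^t$. The radii follow one of two schedules.

- **Shared windows.** Put $\lambda=\max(2,R^{1/T})$ and $m_i^t=16\lambda^{T+1-t}$. Output $\pi_T$.
- **Adaptive windows.** Put $D=\lceil\log_2R\rceil$, $T=2D$ and $B_t=600\cdot2^{\max(D+1-t,\,0)}$. Start with $m_i^1=B_1$ and set
$$m_i^{t+1}=\begin{cases}4m_i^t&\text{if }|s_i^t|>3/4,\\ \max(B_{t+1},\,m_i^t/4)&\text{otherwise.}\end{cases}$$
Let $V_t$ be the fraction of examples with $m_i^t>600$ or $|s_i^t|>3/4$. Output the $\pi_t$ that minimizes $V_t$ over $D<t\le2D$.

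The new center is the margin of $\pi_t$, projected onto the old window. In the on-policy case, whenever this projection is inactive, the next numerator in (1) is $\log(\pi/\pi_t)(y_i\mid x_i)$. Each round thus maximizes a clipped log-ratio against the previous policy, with $1/m_i^t$ acting as an example-specific $\beta$. All rounds use the same data, and neither $\mathrm{OPT}$ nor $|\Pi|$ is needed.

### 4.2 Constant amplification

**Theorem 4.2** (Learning Differential Information without Amplification). *For every finite $\Pi$, every $\pi_w$, and every valid range $R$, iterated clipping with adaptive windows uses $2\lceil\log_2R\rceil$ rounds and satisfies, with probability at least $1-\delta$,*
$$\mathcal E(\hat\pi)\le C\Big(\min_{\pi\in\Pi}\mathcal E(\pi)+\frac{\log(6|\Pi|/\delta)}{n}\Big).$$
*Here $C$ is an absolute constant. One may take $C=6\cdot10^4$.*

(Proof in Appendix C.4.) Each example runs a search for its own ideal margin $M^*(x_i,y_i)$, and one optimization answers all $n$ searches at once. Because every $\bar\pi$ is normalized, no policy can greatly exceed the ideal margins on many examples. An optimizer of (1) therefore cannot afford to fall greatly short on many either, so most answers are accurate. When a wrong answer moves a window away from its target, the window grows until it finds the target again.

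A valid range can always be arranged, which gives a result with no assumption on the data.

**Corollary 4.3** (Agnostic Estimation by Loss Minimization). *Let $\Pi$ be any finite class of conditional distributions on $\mathcal Y$, and let $\pi_w$ be arbitrary. With $R=2+\log(n|\mathcal Y|/\delta)$, a sequence of $2\lceil\log_2R\rceil$ clipped log-likelihood maximizations returns $\hat\pi\in\Pi$ such that, with probability at least $1-\delta$,*
$$\mathbb E_x\,h^2(\pi_w,\hat\pi)\le C\Big(\min_{\pi\in\Pi}\mathbb E_x\,h^2(\pi_w,\pi)+\frac{\log(6|\Pi|/\delta)}n\Big).$$

(Proof in Appendix C.4.) For responses of $H$ tokens from a vocabulary $\mathcal V$, the number of rounds is $O\big(\log(H\log|\mathcal V|+\log(n/\delta))\big)$. Up to the constant, the error bound is that of the $\rho$-estimator.

**Remark 1.** Corollary 4.3 applies to ordinary preference pairs with an arbitrary joint law. Present each pair in random order, treat $(x,y_1,y_2)$ as the prompt, and treat the index of the winner as the response. A full-support policy predicts $\sigma(r_\pi(x,y_1)-r_\pi(x,y_2))$. The corollary fits these probabilities with constant amplification, without a Bradley–Terry assumption.

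**Remark 2.** Suppose that each round maximizes the average of the summands in (1) only to within $\tau$. All our upper bounds then hold with $\varepsilon+\tau$ in place of $\varepsilon$.

### 4.3 How many rounds are needed

**Theorem 4.4** (Amplification after $T$ Rounds). *For every $T\ge1$ and every valid range $R$, iterated clipping with shared windows satisfies, with probability at least $1-\delta$,*
$$\mathcal E(\pi_T)\le800\,T\,R^{1/T}\,\varepsilon .$$

(Proof in Appendix C.3.) Two rounds already reduce the factor from $R$ to $\sqrt R$. In the on-policy case with $T=1$ and all margins bounded by $R$, the clip is inactive and (1) is SFT. The order $H$ in Theorem 3.2 is therefore exact for convex rounds on such classes.

The exponent $1/T$ cannot be improved by replacing the clip with another monotone function. In a *monotone round*, the learner chooses nondecreasing functions $f_1,\dots,f_n:[-\infty,\infty)\to[-\infty,\infty)$ that are finite on $\mathbb R$. It receives a maximizer of $\sum_if_i(M_\pi(x_i,y_i))$, which it observes only through the $n$ margins $M_\pi(x_i,y_i)$. The functions need not be convex, bounded or continuous.

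**Theorem 4.5** (Optimality of the Exponent). *Let $Q=\lfloor H^{1/T}\rfloor\ge3072\,T^3$ and $n\ge H^2$. For every learner using $T$ monotone rounds, there is an on-policy instance with $\mathcal Y=\{0,1\}^H$ and valid range $R=H$ such that*
$$\mathrm{OPT}\le\frac{768\,T^3}{Q},\qquad\log|\Pi|=O\big(H^2(H+\log n)\big),\qquad\Pr\Big[\mathcal E(\hat\pi)\ge\frac17\Big]\ge\frac12 .$$

(Proof in Appendix C.5.) For fixed $\delta$ and a sufficiently large polynomial $n$, the amplification factor is $\Omega(H^{1/T}/T^3)$. For each fixed $T$, the optimal factor for monotone rounds is thus $\Theta(H^{1/T})$. A constant factor requires $\Omega(\log H/\log\log H)$ such rounds, so the round count in Theorem 4.2 is optimal up to a factor $O(\log\log H)$.

## 5 Log-likelihood displacement and generation quality

Several methods are designed to keep the chosen likelihood from falling below its value after SFT (Pal et al., 2024; Won et al., 2025). Under misspecification, this constraint can exclude every accurate policy. Write $\mathcal L(\pi)=\mathbb E\log\pi(y_w\mid x)$, and let $\pi_{\rm SFT}$ maximize $\mathcal L$ over $\Pi$.

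**Theorem 5.1** (Displacement Is Necessary and Localized). *Consider the on-policy case.*

1. *In the instance of Theorem 3.2, where $\mathrm{OPT}\le2/H$, every $\pi\in\Pi$ with $\mathcal L(\pi)\ge\mathcal L(\pi_{\rm SFT})-2/5$ has $\mathcal E(\pi)\ge1/6$. It generates a response outside the support of $\pi_w$ with probability at least $1/4$.*
2. *In every instance, for all policies $\pi,\pi_0$ and all $t>0$,*
$$\Pr_{x,\,y_w}\big[\pi(y_w\mid x)<e^{-t}\pi_0(y_w\mid x)\big]\le13\,\mathcal E(\pi)+e^{1-t}.$$

(Proof in Appendix C.6.) Part 1 does not depend on the loss or on how it is optimized. By part 2, the policy of Theorem 4.2 loses more than $t$ nats on only an $O(\varepsilon+e^{-t})$ fraction of the chosen responses, relative to any starting policy. A falling average likelihood can therefore mean that the model is giving up a few responses that it cannot fit, in order to generate the rest correctly.

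## 6 Conclusion

When the policy class is misspecified, the function applied to the log-ratio determines how well Differential Information can be learned. Convex losses lose a factor proportional to the response length, and iterating them does not repair this. Clipped losses reduce the factor to $H^{1/T}$ in $T$ rounds, up to $\mathrm{poly}(T)$, and to a constant in logarithmically many rounds. Reaching this accuracy can require lowering the likelihood of the chosen data.

## 7 Reproducibility statement

This paper contains no experiments. Appendix C proves every theorem, using only standard inequalities, including those of Markov, Chebyshev and McDiarmid.

## References

- M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. *AISTATS*, 2024.
- Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 2018.
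- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, 2017.
- L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques*, 2006.
- H. Chen et al. Noise contrastive alignment of language models with explicit rewards. *NeurIPS*, 2024a.
- Z. Chen, Y. Deng, H. Yuan, K. Ji and Q. Gu. Self-play fine-tuning converts weak language models to strong language models. *ICML*, 2024b.
- S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: Mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
- K. Ethayarajh et al. KTO: Model alignment as prospect theoretic optimization. *ICML*, 2024.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
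- D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- A. Gopalan, S. R. Chowdhury and D. Banerjee. Why DPO is a misspecified estimator and how to fix it. arXiv:2510.20413, 2025.
- P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1965.
- P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- Y. Meng, M. Xia and D. Chen. SimPO: Simple preference optimization with a reference-free reward. *NeurIPS*, 2024.
- A. Pal et al. Smaug: Fixing failure modes of preference optimisation with DPO-Positive. arXiv:2402.13228, 2024.
- Y. Pan et al. What matters in data for DPO? arXiv preprint, 2025.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
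- N. Razin et al. Unintentional unalignment: Likelihood displacement in direct preference optimization. *ICLR*, 2025.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.
- J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
- Y. Won, H. Lee, H. Hwang and M. Seo. Differential Information Distribution: A Bayesian perspective on direct preference optimization. arXiv:2505.23761, 2025.
- Y. Xu, Y. Yuan and R. Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.
- T. Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
- Y. Zhao et al. SLiC-HF: Sequence likelihood calibration with human feedback. arXiv:2305.10425, 2023.
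- W. Zhu et al. Proximal supervised fine-tuning. arXiv:2508.17784, 2025.

## A Limitations

We count optimization problems, and do not show that gradient descent solves them. Under a cryptographic assumption, no polynomial-time method has constant amplification even for autoregressive linear models (Rohatgi et al., 2025). A result for all classes must therefore assume some optimization primitive.

Outside the on-policy case, the margin involves an expectation over $\pi_\ell$, and the guarantee concerns $\bar\pi$. Remark 1 avoids the expectation, but controls preference probabilities instead. The lower bounds are worst-case statements about learners that output an optimizer they have received. Theorem 5.1 identifies one mechanism for useful displacement, and we do not claim that it accounts for any particular experiment. Our constants are large, and a $\log\log H$ gap remains in the number of rounds.

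## B Related work

**Preference optimization.** The two-distribution model and its power law are from Won et al. (2025); see also Pan et al. (2025). Normalizing a reward over sampled responses is familiar from contrastive alignment (Chen et al., 2024a). Gopalan et al. (2025) study failures of DPO under a misspecified policy class, and Razin et al. (2025) study the causes and harms of LLD. Theorem 3.2 concerns all adaptive sequences of convex losses.

**Agnostic distribution learning.** Foster et al. (2024) prove horizon-free Hellinger bounds for well-specified maximum likelihood. The closest work to ours is Rohatgi et al. (2025), who pose the amplification question for sequences. Besides the results described in Section 1, they give a lower bound for learners restricted to a maximum-likelihood oracle. Theorem 3.2 treats arbitrary jointly convex objectives, and Theorem 4.2 shows that clipped objectives escape the obstruction.

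Constant factors are statistically achievable by robust tests (Birgé, 2006) and by $\rho$-estimation. Our contribution is to achieve them with a few sample-average maximizations. Compton and Li (2026) give fast minimum-distance estimators for particular families. Xu et al. (2026) obtain horizon-free factors when misspecification is measured in KL divergence. That benchmark can be of constant order when the Hellinger benchmark is $O(1/H)$, as it is in Theorem 3.2.

**Techniques.** Clipped likelihood ratios go back to Huber's (1965) robust test. Clipping or saturation also appears in PPO (Schulman et al., 2017), KTO (Ethayarajh et al., 2024) and proximal SFT (Zhu et al., 2025). The last of these clips token ratios against an evolving reference. Our windows are two-sided and act on whole responses. Growing a window after a bad answer borrows the backtracking idea of noisy search (Feige et al., 1994). Lemma C.1 uses the standard exponential-moment method for likelihoods (Zhang, 2006). Long and Servedio (2010) prove a failure of convex losses in the different setting of noisy classification.

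## C Derivations and proofs

### C.1 Proof for convex losses (Theorem 3.2)

**The instance.** Let $\pi_{\rm ref}=\pi_\ell$ be uniform. Choose $S\subset\mathcal Y$ with $N=H^2$ elements and identify it with the grid $[H]\times[H]$. Let $\pi_w$ be uniform on $S$. Put $G=\mathcal Y\setminus S$, so that $|G|\ge2^{H-1}$. Set
$$\eta=4^{-H},\qquad c=\frac{1-\eta|G|}{H(H-1+e^{-H})},\qquad\text{so that}\qquad1-2^{-H}\le cN\le\frac{16}{15}.$$

For $o\in[H]^H$, the *accurate policy* $\pi_o$ gives mass $ce^{-H}$ to each cell $(b,o_b)$. It gives mass $c$ to the other cells and mass $\eta$ to each point of $G$. Then
$$\mathcal E(\pi_o)\le1-(1-1/H)\sqrt{cN}\le2/H.$$

Take any $w\in\{0,\dots,H\}^S$ with at least $N/2$ nonzero entries, and any $y_0\in G$. The *decoy* $\pi_{w,y_0}$ gives mass $ce^{-w(y)}$ to each $y\in S$, mass $\eta$ to each point of $G\setminus\{y_0\}$, and the remainder to $y_0$. Its mass on $S$ is at most $cN(1+e^{-1})/2<3/4$. Hence $y_0$ receives at least $1/4-2^{-H}\ge\eta$. Moreover,
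$$\mathcal E(\pi_{w,y_0})\ge1-\sqrt{cN}\,\frac{1+e^{-1/2}}2>\frac16 .$$

Let $\Pi_o$ consist of all decoys, in a fixed order, followed by $\pi_o$. Then $|\Pi_o|\le(H+1)^N2^H+1$, which gives the stated size bound. Since $c\ge2^{-H}$, all probabilities lie in $[2^{-H}e^{-H},1]$, and so $|M_\pi|\le H$. Also $0\le M^*\le H$ on $S$.

**One round.** Fix a convex round $(A,L)$, and write $L(\pi)$ for the loss of $\pi$. Let $O$ be the set of $o$ for which $L(\pi_o)$ is strictly smaller than the loss of every decoy. We claim that a uniform $o$ satisfies
$$\Pr[o\in O]\le e^{-H/30}.\tag{2}$$

Draw $o^1,\dots,o^H$ independently and uniformly, and let $w(b,j)=|\{s:o^s_b=j\}|$. The average of the vectors $\log\pi_{o^s}$ equals $\log c-w$ on $S$ and $\log\eta$ on $G$. Since $|A|<|G|$, there is a point $y_0\in G\setminus A$.

Suppose that $w$ has at least $N/2$ nonzero entries. Then the average agrees on $A$ with $\log\pi_{w,y_0}$, and convexity gives
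$$L(\pi_{w,y_0})\le\frac1H\sum_sL(\pi_{o^s}).$$
So the $o^s$ cannot all lie in $O$.

The number of nonzero entries of $w$ has mean at least $(1-1/e)N$. It is a function of the $N$ independent variables $o_b^s$, and changing one of them changes it by at most one. McDiarmid's inequality gives
$$\Pr[o\in O]^H\le\exp\big(-2(1/2-1/e)^2N\big)\le e^{-N/30},$$
which proves (2).

**Adaptive rounds.** The law of the data does not depend on $o$. Fix the data and the learner's randomness, and run the learner on the class of decoys alone. This produces at most $e^{H/30}/2$ objectives, none of which depends on $o$.

By (2) and a union bound, with probability at least $1/2$ over $o$, none of these objectives strictly prefers $\pi_o$ to every decoy. In that case, by induction on the rounds, the run on $\Pi_o$ is identical and outputs a decoy. Averaging gives a fixed $o$ for which the output is a decoy with probability at least $1/2$. ∎

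### C.2 Analysis of one clipped round

Let $\widehat{\mathbb E}$ denote the average over the $n$ examples, and let $\pi^\circ\in\Pi$ attain $\mathrm{OPT}$. Put $z_\pi=M_\pi-M^*=\log(\bar\pi/\pi_w)$ and $z^\circ=z_{\pi^\circ}$. These may equal $-\infty$. Under the law of a chosen example,
$$\mathbb E\,e^{z_\pi}\le1,\qquad\mathbb E\,e^{z_\pi/2}=1-\mathcal E(\pi).\tag{3}$$
Hence $\xi=e^{z_\pi/2}-1$ satisfies $\mathbb E\xi=-\mathcal E(\pi)$ and $\mathbb E\xi^2\le2\mathcal E(\pi)$. Markov's inequality gives
$$\Pr[z_\pi<-1]\le\frac{2\mathcal E(\pi)}{(1-e^{-1/2})^2}\le13\,\mathcal E(\pi).\tag{4}$$

Define
$$g(z)=4\log\frac{1+e^{z/2}}2,$$
which equals $z+4\log\cosh(z/4)$ for finite $z$. This function is increasing. Since $4\log2<3$, it satisfies $g(z)\ge\max(z,-3)$ for all $z$, and $g(z)\ge z+(z-3)_+$ for $z\ge0$.

**Lemma C.1** (Concentration). *With probability at least $1-\delta/2$,*
$$\widehat{\mathbb E}\,g(z_\pi)\le-2\mathcal E(\pi)+4\varepsilon\quad\text{for all }\pi\in\Pi,\tag{5}$$
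$$\widehat{\mathbb E}\operatorname{clip}(z^\circ)\ge-10\varepsilon,\qquad\widehat{\mathbb E}\,\mathbf 1\{z^\circ<-1\}\le23\varepsilon.\tag{6}$$

*Proof.* Let $\Lambda=\log(6|\Pi|/\delta)$. If $\mathbb Ee^X\le1+a$, then Markov's inequality gives $\widehat{\mathbb E}X\le a+\Lambda/n$, except with probability $e^{-\Lambda}$. We apply this fact three times.

First, (3) gives $\mathbb Ee^{g(z_\pi)/4}=1-\mathcal E(\pi)/2$. A union bound over $\Pi$ yields (5).

Second, with $\xi=e^{z/2}-1$, we have
$$e^{-\operatorname{clip}(z)/2}\le1-\xi+2\xi^2.$$
For $|z|\le1$, this follows from $1/(1+\xi)=1-\xi+\xi^2/(1+\xi)$ and $1+\xi>1/2$. For $z>1$, the right side is at least $7/8>e^{-1/2}$. For $z<-1$, the right side exceeds its value at $z=-1$. Therefore $\mathbb Ee^{-\operatorname{clip}(z^\circ)/2}\le1+5\,\mathrm{OPT}$, which yields the first part of (6).

Third, (4) gives $\mathbb Ee^{\mathbf 1\{z^\circ<-1\}}\le1+13(e-1)\mathrm{OPT}\le1+23\,\mathrm{OPT}$, which yields the second part. Each of the three steps fails with probability at most $\delta/6$. ∎

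The rest of the analysis is deterministic on this event. For that reason, the windows may depend on the data in any way.

Fix $B\ge24$, centers $u_i\in\mathbb R$, and radii $m_i\ge B$. Define
$$a_i=\frac{M^*(x_i,y_i)-u_i}{m_i},\qquad d_i(\pi)=\operatorname{clip}\Big(\frac{M_\pi(x_i,y_i)-u_i}{m_i}\Big)-\operatorname{clip}(a_i).$$
Call example $i$ *centered* if $m_i=B$ and $|a_i|\le7/8$. Let $U$ be the fraction of examples that are not centered.

**Lemma C.2** (One-Round Inequality). *On the event of Lemma C.1, every maximizer $\hat\pi$ of the clipped objective with these windows satisfies*
$$2\mathcal E(\hat\pi)+\widehat{\mathbb E}\big(B|d(\hat\pi)|-3\big)_+\le4U+50B\varepsilon.\tag{7}$$

*Proof.* Fix an example and a policy, and write $z=z_\pi$. Let $I$ indicate that the example is not centered, and put
$$v=Bd=B\big[\operatorname{clip}(a+z/m)-\operatorname{clip}(a)\big].$$
As a function of $z$, this is nondecreasing and vanishes at $0$. It satisfies $|v|\le\min(|z|,2B)$. For a centered example, $v=z$ whenever $|z|\le3$, because $B/8\ge3$.

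We first show that
$$v+(|v|-3)_+\le g(z)+3I.\tag{8}$$
If $z\ge0$, then $0\le v\le z$, and the left side is at most $g(v)\le g(z)$. If $z<0$, the left side equals $\max(v,-3)$. For a centered example this is $\max(z,-3)\le g(z)$. Otherwise it is at most $0\le g(z)+3$.

We next show that
$$v\ge\operatorname{clip}(z)-2B\,\mathbf 1\{z<-1\}-I.\tag{9}$$
For $z<-1$, use $v\ge-2B$. For $-1\le z\le0$, use $v\ge z$. For $z>0$, a centered example has $v\ge\min(z,1)$, and any other example has $v\ge0\ge\operatorname{clip}(z)-1$.

Now average (8) at $\hat\pi$ and (9) at $\pi^\circ$. By (5) and (6),
$$\widehat{\mathbb E}v(\hat\pi)+\widehat{\mathbb E}(|v(\hat\pi)|-3)_+\le-2\mathcal E(\hat\pi)+4\varepsilon+3U,$$
$$\widehat{\mathbb E}v(\pi^\circ)\ge-10\varepsilon-46B\varepsilon-U.$$
Optimality gives $\widehat{\mathbb E}v(\hat\pi)\ge\widehat{\mathbb E}v(\pi^\circ)$. Since $14\le4B$, inequality (7) follows. ∎

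An optimization error $\tau$ adds $B\tau$ to the right side of (7). The proofs below use optimality only through (7), which justifies Remark 2.

In the next two subsections, we work on the event that Lemma C.1 holds and $|M^*(x_i,y_i)|\le R$ for all $i$. This event has probability at least $1-\delta$.

### C.3 Proof for shared windows (Theorem 4.4)

In round $t$, apply Lemma C.2 with $B=B_t:=16\lambda^{T+1-t}\ge32$. Let $U_t$ be the fraction of examples that are not centered. Since $B_1\ge16R$, we have $U_1=0$.

If example $i$ is centered in round $t$, then $\operatorname{clip}(a_i^t)=a_i^t$, and
$$M^*(x_i,y_i)-u_i^{t+1}=B_t(a_i^t-s_i^t)=-B_td_i(\pi_t).$$
It therefore remains centered unless $B_t|d_i|>7B_{t+1}/8$. In that case $B_t|d_i|-3\ge B_{t+1}/2$. By (7), for $t<T$,
$$U_{t+1}\le U_t+\frac2{B_{t+1}}\big(4U_t+50B_t\varepsilon\big)=\Big(1+\frac8{B_{t+1}}\Big)U_t+100\lambda\varepsilon.$$
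Because $\sum_{t\le T}8/B_t\le1/2$, the product of the multipliers is less than $2$. Thus $U_T\le200(T-1)\lambda\varepsilon$. A final use of (7) gives
$$\mathcal E(\pi_T)\le2U_T+25B_T\varepsilon\le400T\lambda\varepsilon\le800TR^{1/T}\varepsilon.\qquad∎$$

### C.4 Proof for adaptive windows (Theorem 4.2 and Corollary 4.3)

In round $t$, apply Lemma C.2 with $B$ equal to the floor $B_t$ of Definition 4.1. Each $m_i^t/B_t$ is a power of two that is at least one, and $B_{t+1}\in\{B_t,B_t/2\}$.

Call an example *misled* in round $t$ if $|d_i(\pi_t)|>1/8$, and let $F_t$ be the misled fraction. Since $B_t\ge600$, we have $B_t/8-3\ge0.12B_t\ge72$. Then (7) gives
$$F_t\le U_t/18+417\varepsilon.\tag{10}$$

**A potential for each example.** We drop the index $i$ and use primes for the next round. Define
$$k=\log_2(m/B_t),\qquad j=\min\{j\in\mathbb Z_{\ge0}:|a|\le4^j/2\},\qquad\phi=k+4j.$$
An example with $\phi=0$ is centered. The update gives $a'=(a-s)m/m'$. When $|s|>3/4$, we have $m'=4m$ and $k'\le k+3$. Otherwise $m'\ge m/4$ and $k'\le\max(k-1,0)$. We claim that
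$$\phi'\le\phi-\mathbf 1\{\phi>0\}+9\cdot\mathbf 1\{\text{misled}\}.\tag{11}$$
There are four cases.

1. *Not misled, $|s|\le3/4$.* Here $|\operatorname{clip}(a)|\le7/8$, so $a=\operatorname{clip}(a)$ and $|a-s|\le1/8$. Thus $|a'|\le1/2$ and $j'=0$. Together with $k'\le\max(k-1,0)$, this gives (11).
2. *Not misled, $|s|>3/4$.* Here $|a|>5/8$, so $j\ge1$. The numbers $a$ and $s$ have the same sign and $|s|\le2|a|$, so $|a'|\le|a|/4$. Thus $j'\le j-1$ and $\phi'\le\phi-1$.
3. *Misled, $|s|>3/4$.* Here $|a'|\le(|a|+1)/4\le4^j/2$. Thus $j'\le j$ and $\phi'\le\phi+3$.
4. *Misled, $|s|\le3/4$.* Here $|a'|\le4(|a|+1)\le4^{j+2}/2$. Thus $j'\le j+2$ and $\phi'\le\phi+8$.

**A good round exists.** Let $\Phi_t$ be the average potential, and let $N_t\ge U_t$ be the fraction of examples with positive potential. By (10) and (11),
$$\Phi_{t+1}\le\Phi_t-N_t+9F_t\le\Phi_t-N_t/2+3753\varepsilon.$$
Since $B_1\ge600R$, we have $\Phi_1=0$. Summing over the $2D$ rounds and using $\Phi_{2D+1}\ge0$ gives $\sum_tN_t\le15012D\varepsilon$. Hence some $t_0\in\{D+1,\dots,2D\}$ has $N_{t_0}\le15012\varepsilon$.

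**The selected round is good.** For $t>D$, the floor is $600$. If an example has zero potential and is not misled, then $m=600$ and $|s|\le5/8$. It is therefore not counted by $V_t$. Conversely, an example that is neither counted by $V_t$ nor misled is centered. Thus
$$V_t\le N_t+F_t,\qquad U_t\le V_t+F_t.$$
The first inequality and (10) give $V_{t_0}\le16263\varepsilon$. The selected round $\hat t$ has $V_{\hat t}\le V_{t_0}$. The second inequality and (10) then give
$$U_{\hat t}\le\tfrac{18}{17}\big(V_{\hat t}+417\varepsilon\big)\le17662\varepsilon.$$
Finally, (7) yields $\mathcal E(\pi_{\hat t})\le2U_{\hat t}+25\cdot600\,\varepsilon\le6\cdot10^4\varepsilon$. This proves Theorem 4.2. ∎

For Corollary 4.3, run the algorithm with $\beta=1$ and uniform $\pi_{\rm ref}=\pi_\ell$. Then $\bar\pi=\pi$, and $M^*=\log(|\mathcal Y|\pi_w)\le\log|\mathcal Y|\le R$. Responses with $M^*<-R$ have total $\pi_w$-mass at most $e^{-R}\le\delta/(2n)$. By a union bound, $R$ is a valid range, and Theorem 4.2 applies. ∎

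### C.5 Proof for the round lower bound (Theorem 4.5)

We construct $T+1$ tiers of policies, of which only the last contains an accurate policy. With good probability, the learner advances by at most one tier per round.

**A random instance.** Put $\gamma=16T/Q$ and $\kappa=\gamma(T+2)<1$. Let $\nu$ be uniform on $8n^2$ prompts, and let $\pi_{\rm ref}=\pi_\ell$ be uniform. Draw the following independently.

- Digits $\theta_1,\dots,\theta_T$, uniform on $\{0,\dots,Q-1\}$.
- For each prompt $x$, a uniform string $\zeta(x)\in\{0,1\}^H$.
- For each $x$ and each $1\le j\le T+1$, a mark $\mu_j(x)$. It equals $+$ with probability $\gamma(T+2-j)$, equals $-$ with probability $\gamma j$, and equals $0$ with probability $1-\kappa$.

Set $\ell_j=\sum_{s\le j}\theta_sQ^{T-s}$ for $j\le T$, and $\ell_{T+1}=\ell_T+1$. For $t<k\le T+1$,
$$\ell_t\le\ell_k\le\ell_t+Q^{T-t}\le H.\tag{12}$$

At prompt $x$, the distribution of *depth* $e$ is uniform on the strings that share their first $e$ bits with $\zeta(x)$. Let $\pi_w(\cdot\mid x)$ have depth $H$ if some mark of $x$ is $+$, and depth $\ell_{T+1}$ otherwise. Thus $0\le M^*\le H$ on the data.

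Let the policy $\pi^j$ have depth $e_j(x)$, equal to $H$, $0$ or $\ell_j$ according as $\mu_j(x)$ is $+$, $-$ or $0$. This depth never exceeds that of $\pi_w$. Hence $M_{\pi^j}(x_i,y_i)=e_j(x_i)\log2$.

Put $K_j=Q^{2(T+1-j)}\le H^2\le n$. *Tier $j$* consists of all policies obtained from $\pi^j$ by *patching* at most $K_j$ prompts. A patch replaces the distribution at one prompt by an arbitrary point mass. Let $\Pi$ be the union of the tiers. Ties favor lower tiers, and then follow a fixed order on lists of patches. We have
$$\log|\Pi|\le\log(T+1)+H^2\log(1+8n^22^H),$$
which gives the stated size bound.

**Errors of the tiers.** The expected fraction of prompts with a nonzero mark is at most $(T+1)\kappa\le96T^3/Q$. Call the instance *good* if this fraction is at most $768T^3/Q\le1/4$. By Markov's inequality, the instance is good with probability at least $7/8$.

In a good instance, $\mathrm{OPT}\le\mathcal E(\pi^{T+1})\le768T^3/Q$. For a policy in tier $j\le T$, at least half of the prompts are unmarked and unpatched. On each of them, its squared Hellinger distance from $\pi_w$ is
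$$1-2^{-(\ell_{T+1}-\ell_j)/2}\ge1-2^{-1/2}.$$
So its error exceeds $1/7$.

**A restricted run.** The $n$ sampled prompts are distinct with probability at least $15/16$. Given distinct prompts, the chosen responses are uniform and independent of all digits and marks, because the strings $\zeta(x_i)$ are uniform. Condition on such data and on the learner's randomness. We do not condition on the instance being good.

Consider the run in which round $t$ optimizes only over tiers $1,\dots,t$. In this run, the objective of round $t$ depends only on the digits and marks with index less than $t$. We show that, with probability at least $1-9/64$, no round $t$ has a policy in a tier $k>t$ that scores strictly above all of tier $t$. On that event, the restricted run coincides with the real one.

**One round.** Fix $t$, and condition on the digits and marks with index less than $t$. Write $f_i(e)$ for the score of example $i$ at margin $e\log2$. Order the examples so that the ranges $\omega_i=f_i(H)-f_i(0)$ are nonincreasing. Put
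$$K=K_t,\qquad\omega=\omega_K,\qquad W=\sum_{i>K}\omega_i,\qquad F(e)=\sum_{i>K}f_i(e).$$

As $\theta_t$ varies, the $Q$ intervals $[\ell_t,\ell_t+Q^{T-t}]$ have disjoint interiors and lie in $[0,H]$. The increase of $F$ over the selected interval therefore has mean at most $W/Q$. By Markov's inequality and (12), except with probability $2/(\gamma Q)=1/(8T)$,
$$F(\ell_k)-F(\ell_t)\le\gamma W/2\quad\text{for all }k>t.\tag{13}$$
Condition on digits satisfying (13), and fix $k>t$.

The *deficit* of a policy is $\sum_if_i(H)$ minus its score. Each example contributes a nonnegative amount to it. For $\pi^j$, the contribution is
$$\Delta_i^j=f_i(H)-f_i(e_j(x_i))\in[0,\omega_i].$$
Patching the first $K$ examples with their observed responses gives a tier-$t$ policy with deficit $\sum_{i>K}\Delta_i^t$.

A tier-$k$ policy patches at most $K_k\le K/Q^2\le\gamma K$ examples. Its deficit is therefore at least $\sum_i\min(\Delta_i^k,\omega)-\gamma K\omega$. So tier $k$ cannot score strictly above tier $t$ if
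$$Z:=\omega\sum_{i\le K}\mathbf 1\{\mu_k(x_i)=-\}-\gamma K\omega+\sum_{i>K}(\Delta_i^k-\Delta_i^t)\ \ge0.$$

If $\omega=0$, then $Z=0$. Otherwise we average over the marks with indices $t$ and $k$:
$$\mathbb E[\Delta_i^k-\Delta_i^t]=\gamma(k-t)\omega_i-(1-\kappa)\big(f_i(\ell_k)-f_i(\ell_t)\big).$$
Using $k\ge2$ and (13), we obtain $\mathbb EZ\ge\frac\gamma2(K\omega+W)$. The terms belonging to different examples are independent, so
$$\operatorname{Var}Z\le K\omega^2+\sum_{i>K}\omega_i^2\le\omega(K\omega+W).$$
Since $K\ge Q^2$, Chebyshev's inequality gives
$$\Pr[Z<0]\le\frac4{\gamma^2K}\le\frac1{64T^2}.$$

**Combining the events.** A union bound over $t$ and $k$ gives failure probability at most $1/8+1/64=9/64$, as claimed. With probability at least $1-1/8-1/16-9/64>1/2$, the instance is good and the output lies in a tier $j\le T$. Hence there is a fixed good instance on which the output has error at least $1/7$ with probability at least $1/2$. ∎

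### C.6 Proof for log-likelihood displacement (Theorem 5.1)

For part 1, use the notation of Appendix C.1. The accurate policy has $\mathcal L(\pi_o)=\log c-1$. Consider a decoy whose vector $w$ has $\lceil N/2\rceil$ entries equal to one and all other entries zero. It shows that
$$\mathcal L(\pi_{\rm SFT})\ge\log c-\lceil N/2\rceil/N>\log c-3/5.$$
Every policy within $2/5$ of $\mathcal L(\pi_{\rm SFT})$ is therefore a decoy. Each decoy has error at least $1/6$ and puts mass at least $1/4$ outside $S$.

For part 2, the event $\pi<e^{-t}\pi_0$ implies that $z_\pi<-1$ or $z_{\pi_0}>t-1$. The first event has probability at most $13\,\mathcal E(\pi)$ by (4). The second has probability at most $e^{1-t}$ by (3) and Markov's inequality. ∎
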